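# Block Disentanglement in CRL: A Short Proof via Likelihood-Ratio Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) asks when latent causal variables can be recovered from an unknown nonlinear mixture. Acartürk et al. (2026) showed that an ancestrally closed block of intervened variables is identifiable when the score differences have full rank on that block. This paper gives a simpler proof of their theorem. It rests on one observation: at almost every data point, the observations that share its block value form a connected component of a level set of the likelihood ratios. This component does not depend on the latent coordinates, so the true and learned blocks determine each other. The proof never differentiates the map between the two representations, and it uses no block-matrix algebra. As a by-product, the guarantee extends to encoders that are not differentiable.

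## 1 Introduction

The state of a physical system is often seen only through high-dimensional measurements. CRL seeks to recover that state without labels by comparing data collected under different interventions. When the interventions are too coarse to separate individual variables, the affected variables may still be recoverable as a group. Theorem 1 of Acartürk et al. (2026) is a guarantee of this kind, and it allows soft, unpaired, multi-node interventions with unknown targets.

**The existing argument.** Their proof studies the map $\tau$ from true to learned latent variables. It transports score differences through the inverse Jacobian of $\tau$, solves for a zero block of that matrix, and inverts the matrix blockwise to find a second zero block. The closest earlier proofs also work by finding zero blocks in a Jacobian (see Appendix A).

We instead describe the block directly in terms of the observed distributions. Let $L(x)$ be the vector of log-likelihood ratios between the interventional environments and the observational one. The argument has two parts.

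- **One function, two coordinate systems:** Ancestral closure makes $L$ a function of the true block. The constraint on the encoder makes $L$ a function of the learned block.
- **One lemma, used twice:** If $L$ is a function of $m$ coordinates and has rank $m$ at $x$, then fixing those coordinates at their values at $x$ cuts out the connected component of $x$ in its level set.

Fixing the true block and fixing the learned block therefore cut out the same set, and the theorem follows by continuity. The complete proof is in Appendix B.1.

## 2 Preliminaries

**Latent causal model.** We use the setting of Acartürk et al. (2026). The observation is $X=f(Z)$, where $f$ is a smooth diffeomorphism from $\mathbb R^n$ onto a manifold $\mathcal X\subseteq\mathbb R^d$. The latent density factorizes over a directed acyclic graph as $p(z)=\prod_i p_i(z_i\mid z_{\mathrm{pa}(i)})$.

**Interventions.** Environment $k\in[K]$ has a target set $\mathcal I_k\subseteq[n]$. Its density $q^{(k)}$ is obtained from $p$ by replacing each factor with $i\in\mathcal I_k$ by $q_i^{(k)}(z_i\mid z_{\mathrm{pa}(i)})$. A hard intervention is the case in which the new factor ignores the parents. All factors are positive and differentiable, so that scores exist. The **active block** is $\mathcal I\triangleq\bigcup_k\mathcal I_k$, and $m\triangleq|\mathcal I|$.

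**Score differences.** Let $p_X$ and $q_X^{(k)}$ be the corresponding densities on $\mathcal X$. The matrices $\mathbf D(z)$ and $\mathbf D_X(x)$ have $k$-th columns $\nabla\log(q^{(k)}/p)(z)$ and $\nabla\log(q_X^{(k)}/p_X)(x)$, respectively. Derivatives in $x$ are taken along $\mathcal X$.

**Encoders and decoders.** A smooth pair with perfect reconstruction consists of a diffeomorphism $h:\mathcal X\to\mathbb R^n$ and its inverse $g$. The Jacobian $J_h(x)$ is invertible on the tangent space and zero on the normal space, so its pseudoinverse is $J_g(\hat z)$, where $\hat z=h(x)$. The estimated score difference matrix is thus

$$
\mathbf D_{\hat Z}(\hat z)\triangleq[J_h(x)^\dagger]^\top\mathbf D_X(x)=J_g(\hat z)^\top\mathbf D_X(x). \tag{1}
$$

Both conventions, that $h$ is onto $\mathbb R^n$ and that it is differentiated along $\mathcal X$, are those of the original proof. Appendix C locates them there and shows that neither can be dropped.

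**Definition 1 (Block disentanglement).** An estimate $\hat Z$ block-disentangles $Z_{\mathcal I}$ if $\hat Z_{\hat{\mathcal I}}=\phi(Z_{\mathcal I})$ for some set $\hat{\mathcal I}$ of $m$ indices and some diffeomorphism $\phi$ of $\mathbb R^m$.

## 3 Block Identifiability: From Scores to Level Sets

The theorem places two conditions on the interventions.

**Definition 2 (Ancestral closure).** Every parent of a node in $\mathcal I$ belongs to $\mathcal I$.

**Definition 3 (Collective rank diversity).** The matrix $\mathbf D(z)$ has rank $m$ for almost every $z$.

Define $L:\mathcal X\to\mathbb R^K$ by $L_k\triangleq\log(q_X^{(k)}/p_X)$. The volume factor of $f$ cancels in this ratio, as do the unchanged mechanisms, leaving

$$
L_k(f(z))=\log\frac{q^{(k)}(z)}{p(z)}=\sum_{i\in\mathcal I_k}\log\frac{q_i^{(k)}(z_i\mid z_{\mathrm{pa}(i)})}{p_i(z_i\mid z_{\mathrm{pa}(i)})}. \tag{2}
$$

Let $C(x)$ be the connected component of $x$ in the level set $\{x'\in\mathcal X:L(x')=L(x)\}$. It is determined by the observed distributions alone.

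To see why components are needed, take independent standard normal variables and double the variance of $Z_1$. Then $L(f(z))=z_1^2/4-\tfrac12\log 2$, which does not determine $z_1$. However, a typical level set consists of two separate slices, $z_1=a$ and $z_1=-a$, and the component selects one of them. The next lemma is the general form of this fact.

**Lemma 1 (Slices are components).** *Let $F:\mathbb R^m\times\mathbb R^{n-m}\to\mathcal X$ be a diffeomorphism such that $L(F(u,v))$ does not depend on $v$. If the derivative of $L$ has rank $m$ at $x=F(u_0,v_0)$, then $C(x)=F(\{u_0\}\times\mathbb R^{n-m})$.*

Taking $F=f$ and then $F=g$ yields the theorem.

**Theorem 1 (Acartürk et al., 2026; proof in Appendix B.1).** *Assume ancestral closure and collective rank diversity, and let $(h,g)$ be a smooth pair with perfect reconstruction. Suppose that the rows of $\mathbf D_{\hat Z}$ vanish outside a set $\hat{\mathcal I}$ of $m$ indices. Then $\hat Z=h(X)$ satisfies $\hat Z_{\hat{\mathcal I}}=\phi(Z_{\mathcal I})$ for a diffeomorphism $\phi$ of $\mathbb R^m$.*

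The original statement also lists independent sampling and knowledge of $n$. The first plays no role in a statement about distributions. The second is why $h$ has $n$ outputs.

**Comparison to the existing proof.** Three stages of the original argument disappear:

1. the identity $\mathbf D_{\hat Z}=J_\tau^{-\top}\mathbf D$ for $\tau=h\circ f$, derived from Lemma 8 of Varıcı et al. (2025);
2. the partitioned linear system that produces a zero block of $J_\tau^{-1}$;
3. the block inversion that produces a zero block and an invertible diagonal block of $J_\tau$.

Here the rank condition serves only to make one solution of an equation isolated. Since the two representations are treated alike, a single equality of sets gives both directions of dependence, with formulas for $\phi$ and its inverse.

The difference also shows when $\tau$ is not differentiable. The Jacobian argument then has nothing to act on, while the level-set argument still applies. In that setting we define $L$ by (2), which is still the log-likelihood ratio of the observed laws.

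**Proposition 1 (Continuous encoders; proof in Appendix B.2).** *Assume ancestral closure and collective rank diversity, but let $f$ and $g=h^{-1}$ be only homeomorphisms from $\mathbb R^n$ onto $\mathcal X$. If $L\circ g$ depends only on the coordinates in a set $\hat{\mathcal I}$ of size $m$, then $\hat Z_{\hat{\mathcal I}}=\phi(Z_{\mathcal I})$ for a homeomorphism $\phi$ of $\mathbb R^m$.*

## 4 Concluding Remarks

The active block is identifiable because almost all of its slices are visible in the data, as components of the level sets of the likelihood ratios. Any invertible encoder onto $\mathbb R^n$ that expresses these ratios through $m$ coordinates must have the same slices. The causal graph enters only in showing that the true model is one such representation. A natural next question is how far the slices can move when the ratios are matched only approximately.

## Appendix A: Related Work and Limitations

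**Block disentanglement.** Theorem 1 and its two conditions are due to Acartürk et al. (2026), who build on the score-based framework of Varıcı et al. (2025). For latent variables that are independent within each environment, Li et al. (2023, Theorem 1) and Sun et al. (2024, Theorem 1) identify the changing subspace under an everywhere version of the rank condition. Both solve a linear system for a block of the Jacobian. Liang et al. (2023, Theorem 4.5) identify blocks under a related rank condition when the graph and the targets are known.

**Likelihood ratios.** The ratios of a finite family of positive densities form a minimal sufficient statistic, a classical fact (see Lehmann and Scheffé, 1950) that motivates looking at their level sets. Cancellation of the volume factor across environments is standard in nonlinear ICA (Hyvärinen and Morioka, 2016). In CRL, von Kügelgen et al. (2023) equate density ratios in two representations and invert monotone scalar ratios. Collective rank diversity supplies no such global inverse, and Lemma 1 does not need one.

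**Connected slices and level sets.** Matthes et al. (2025, Theorem 1) combine local injectivity with connectedness of slices to pass from local to global disentanglement. Lemma 1 applies the same elementary principle to the likelihood ratios, where no local disentanglement result is needed first. Cao et al. (2026) compare level sets of conditional distribution functions, built from density ratios, to recover a causal order from paired data.

**Limitations.**

- Like the original theorem, our statements concern exact distributions and require $n$ and $m$ to be known.
- Proposition 1 relies on invariance of domain. The proof of Theorem 1 uses only calculus and the connectedness of Euclidean space.

## Appendix B: Proofs

### B.1 Block Identifiability

**Proof of Lemma 1.** Write $L(F(u,v))=A(u)$. Since $F$ is a diffeomorphism, $A'(u_0)$ has rank $m$, so it is injective. Hence, for some $c>0$,

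$$
\|A(u)-A(u_0)\|\ge c\|u-u_0\|-o(\|u-u_0\|),
$$

and $u_0$ is an isolated point of $E\triangleq\{u:A(u)=A(u_0)\}$. The level set of $L$ through $x$ is $F(E\times\mathbb R^{n-m})$. Within it, $F(\{u_0\}\times\mathbb R^{n-m})$ is open, closed, and connected, so it is the component of $x$. $\square$

**Proof of Theorem 1.** List the coordinates in $\mathcal I$ first in $z$, and those in $\hat{\mathcal I}$ first in $\hat z$. Denote the two blocks by

$$
U(x)\triangleq[f^{-1}(x)]_{\mathcal I},\qquad \hat U(x)\triangleq[h(x)]_{\hat{\mathcal I}}.
$$

By (2) and ancestral closure, $L\circ f$ depends only on its first $m$ arguments. So does $L\circ g$: by (1) and the chain rule, its partial derivatives are the rows of $\mathbf D_{\hat Z}$, and the last $n-m$ of these vanish.

The derivative of $L\circ f$ is $\mathbf D^\top$, so the derivative of $L$ has rank $m$ on a dense subset of $\mathcal X$. For $x$ in this subset, Lemma 1 with $F=f$ and with $F=g$ gives

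$$
\{x':U(x')=U(x)\}\;=\;C(x)\;=\;\{x':\hat U(x')=\hat U(x)\}. \tag{3}
$$

Define smooth maps $\phi(u)\triangleq\hat U(f(u,0))$ and $\psi(\hat u)\triangleq U(g(\hat u,0))$. The point $f(U(x),0)$ lies in the left set of (3), and $g(\hat U(x),0)$ lies in the right one. Each therefore lies in both, which says that

$$
\hat U(x)=\phi(U(x)),\qquad U(x)=\psi(\hat U(x)).
$$

By continuity, these identities hold on all of $\mathcal X$. Since $U$ and $\hat U$ are onto $\mathbb R^m$, the maps $\phi$ and $\psi$ are mutually inverse. Thus $\phi$ is a diffeomorphism and $\hat Z_{\hat{\mathcal I}}=\phi(Z_{\mathcal I})$. $\square$

### B.2 Continuous Encoders

We use invariance of domain (Brouwer, 1912): a continuous injection from $\mathbb R^r$ to $\mathbb R^r$ has open image.

**Proof of Proposition 1.** Keep the notation above, and take $x=f(z)$ with $\operatorname{rank}\mathbf D(z)=m$. By (2) and ancestral closure, $L(f(u,v))=A(u)$, where $A'(U(x))$ is injective. Once this is known, the proof of Lemma 1 needs only a homeomorphism. It therefore gives the first equality in (3).

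The set $S\triangleq\{x':\hat U(x')=\hat U(x)\}$ is connected and contains $x$, and $L$ is constant on it. Hence $S\subseteq C(x)$. Both sets are homeomorphic to $\mathbb R^{n-m}$, so $S$ is open in $C(x)$ by invariance of domain. It is also closed, so $S=C(x)$.

Thus (3) holds on a dense set. The last paragraph of the proof of Theorem 1 now gives mutually inverse continuous maps $\phi$ and $\psi$ with $\hat U=\phi\circ U$. $\square$

## Appendix C: Conventions on the Encoder

This appendix checks that the conventions of Section 2 do not weaken the original theorem. It is not used in Appendix B. In both examples, $Z$ is standard normal and environment $k$ shifts the mean of $Z_k$ by one. Then $L_k(f(z))=z_k-\tfrac12$, and Definitions 2 and 3 hold with $m=K$.

**Range of the encoder.** The original proof begins by taking $h\circ f$ to be a diffeomorphism of $\mathbb R^n$, which is our convention.

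For smooth $h$ and $g:\mathbb R^n\to\mathbb R^d$, this follows from the identity $g(h(x))=x$ on $\mathcal X$ whenever $g$ takes values in $\mathcal X$ or $\mathcal X$ is closed. Indeed, the identity makes $h|_{\mathcal X}$ and its derivative injective, so $h$ maps $\mathcal X$ diffeomorphically onto an open subset of $\mathbb R^n$. This subset equals $\{w:g(w)\in\mathcal X,\ h(g(w))=w\}$. In either case it is also closed, and so it is all of $\mathbb R^n$.

With no condition on the range, the conclusion can fail. Take $n=d=3$, $K=2$, $h=g=\mathrm{id}$, and

$$
f(z)=\big(e^{z_1}\cos z_2,\ e^{z_1}\sin z_2,\ z_2+\arctan z_3\big).
$$

The first two outputs determine $z_1$, and they determine $z_2$ modulo $2\pi$. The third is within $\pi/2$ of $z_2$, so it then fixes $z_2$ and $z_3$. Hence $f$ is injective, and its Jacobian determinant $e^{2z_1}/(1+z_3^2)$ never vanishes. Locally $L$ depends only on $(x_1,x_2)$, so the third row of $\mathbf D_{\hat Z}$ is zero. Yet $(\hat Z_1,\hat Z_2)$ does not determine $Z_2$, and $\hat Z_3$ depends on $Z_3$.

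**Derivative of the encoder.** Differentiating $h$ along $\mathcal X$ is what validates the identity $\mathbf D_{\hat Z}=J_\tau^{-\top}\mathbf D$ in the original proof. The original training loss likewise uses the form $J_g^\top\mathbf D_X$ in (1).

The ambient Jacobian of an arbitrary extension of $h$ would not do. Take $n=2$, $d=3$, $K=1$, and

$$
f(z)=(z_1,z_2,0),\qquad h(x)=(x_1+x_2+x_3,\ x_2-x_3),\qquad g(\hat z)=(\hat z_1-\hat z_2,\ \hat z_2,\ 0).
$$

Reconstruction is perfect, and $\mathbf D_X=(1,0,0)^\top$. The ambient Jacobian $H$ of $h$ has orthogonal rows, and $(H^\dagger)^\top\mathbf D_X=(1/3,0)^\top$ is supported on one row. Nevertheless, neither coordinate of $\hat Z=(Z_1+Z_2,Z_2)$ is a function of $Z_1$. Formula (1) gives $(1,-1)^\top$ and correctly excludes this encoder.
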